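# Invertibility of Convolutional Generative Networks via Convexity: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Ayaz and Karaman studied the least-squares inversion of a 2-layer convolutional ReLU generator with Gaussian filters. Their main theorem asserts that a descent direction exists outside two small balls, centered at the true code and at a negative multiple of it. We show that this statement is false as printed when the code has more than one spatial position, because the choice between the two balls can be made separately at each position. We then give a short, self-contained proof of the position-wise statement, under weaker expansion assumptions and with a better probability bound. For one spatial position this is the published theorem in full. The proof concentrates only function values and obtains all derivatives from convexity. It also covers missing pixels.

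## 1 Introduction

A generative network maps a short latent code to an image. Recovering the code from the image is a non-convex problem, and a basic question is where a descent method can stop. Ma, Ayaz and Karaman [8] addressed this question for two transposed convolution layers with random filters.

Existing arguments are long largely because the gradient of a ReLU network is discontinuous, which obstructs a direct net argument. The values of the network are Lipschitz and pose no such obstacle. We show that the values suffice: although the loss is not convex, its derivatives can be computed from those of convex functions, one layer at a time.

### 1.1 Related Work

Hand and Voroninski [7] proved the landscape theorem for fully connected networks. They establish a matrix inequality, the Weight Distribution Condition (WDC), by smoothing the activation indicators, and then track angles and matrix products through the layers. Daskalakis et al. [3] proved the WDC at constant expansion using random aspherical nets, and Cocola [2] weakened the condition to allow contracting layers. The proof in [8] adapts [7] by putting the convolutions in block form, and the convolutional extension in [3] uses [8] as a black box. We keep the block form of [8]. From [7] we keep the plan of comparing the gradient with an explicit vector field and locating where that field is small.

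The kernel of a Gaussian ReLU layer and its iterates are due to Cho and Saul [1]. That convergence of convex functions forces convergence of their derivatives is classical [9, Sections 24–25]. Davis et al. [5] used this principle to locate stationary points of a weakly convex phase retrieval loss, and theirs is the closest precedent for our method. Our counterexample is related in spirit to Wang et al. [11], who show that a benign population landscape need not carry over to a nonsmooth empirical loss.

### 1.2 Contribution

- We prove a position-wise version of [8, Theorem 1] from three short lemmas. The proof needs no WDC, smoothing of indicators, angle contraction lemma, or limiting argument at non-differentiable points.
- We show that the correction is necessary. With two or more latent positions, both conclusions of the printed theorem fail.
- We extend the result to partial measurements.

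The key observation is that the ReLU kernel is both convex and coordinatewise nondecreasing on the nonnegative orthant. It therefore stays convex when composed with the first layer.

## 2 Problem Statement

Let $G(z)=\sigma(W_2\sigma(W_1z))$, where $\sigma=\max(\cdot,0)$ acts entrywise and $W_1,W_2$ are transposed convolutions. Let $A$ select a subset of the output coordinates.

> Given: $A$, $W_1$, $W_2$ and $AG(z^\diamond)$.
>
> Find: the latent code $z^\diamond$.

We study the loss
$$J(z)=\tfrac12\|AG(z)-AG(z^\diamond)\|^2 .$$
Except in Theorem 4, $A=I$.

### 2.1 Notation and Assumptions

Layer $i$ has $C_i$ channels and $D_i$ positions. As in [8], the stride equals the filter length $\ell$, so $D_{i+1}=D_i\ell$. The filter entries of layer $i$ are i.i.d. $\mathcal N(0,1/(C_i\ell))$. The two layers need not be independent.

Write $z=(z_1,\dots,z_{D_0})$, where $z_j\in\mathbb R^{C_0}$ lists the channels at position $j$. Let $U_s\in\mathbb R^{C_1\times C_0}$ hold the $s$-th entries of the first-layer filters, and stack $U_1,\dots,U_\ell$ into $U\in\mathbb R^{C_1\ell\times C_0}$. Form $V\in\mathbb R^{C_2\ell\times C_1}$ in the same way from the second layer. Since the filter windows do not overlap, after reordering the output we have
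$$G(z)=\big(H(z_j)\big)_{j=1}^{D_0},\qquad H(x)=\big(\sigma(V\sigma(U_sx))\big)_{s=1}^{\ell}.$$
We call $H(z_j)$ the $j$-th *patch*. The loss splits accordingly:
$$J(z)=\sum_j f(z_j,z_j^\diamond),\qquad f(x,y)=\tfrac12\|H(x)-H(y)\|^2. \tag{1}$$

Let $D_vJ(z)=\lim_{\tau\downarrow0}(J(z+\tau v)-J(z))/\tau$. We call $v$ a *descent direction* at $z$ if $D_vJ(z)<0$. Balls $\mathcal B(x,r)$ are closed and Euclidean.

## 3 Main Results

Theorem 1 of [8] assumes $C_1\ell\gtrsim_\epsilon C_0\log C_0$ and $C_2\ell\gtrsim_\epsilon C_1\log C_1$. It asserts that, with probability at least $1-\kappa(D_1C_1e^{-\gamma C_0}+D_2C_2e^{-\gamma C_1})$, the following hold for all $z^\diamond\ne0$:

**(a)** there is a descent direction at every nonzero $z\notin\mathcal B(z^\diamond,\epsilon\|z^\diamond\|)\cup\mathcal B(-\rho z^\diamond,\epsilon\|z^\diamond\|)$;

**(b)** $D_vJ(0)<0$ for every $v\neq0$.

Here $\rho>0$ is a constant and $\kappa,\gamma>0$ depend only on $\epsilon$. We prove the following form.

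**Theorem 1** (Position-wise invertibility). *For every $\epsilon>0$ there are $c\ge1$ and $\gamma\in(0,1]$ with the following property. If $C_1\ell\ge cC_0$ and $C_2\ell\ge cC_1$, then with probability at least $1-3e^{-\gamma C_0}-3e^{-\gamma C_1}$, the following holds for all $z$ and $z^\diamond$. There is a descent direction at $z$ unless*
$$z_j\in\mathcal B\big(z_j^\diamond,\epsilon\|z_j^\diamond\|\big)\cup\mathcal B\big(-z_j^\diamond/\pi,\epsilon\|z_j^\diamond\|\big)\quad\text{for every }j. \tag{2}$$
*Moreover,*
$$D_vJ(0)\le-\frac1{16}\sum_j\|v_j\|\,\|z_j^\diamond\|\quad\text{for every }v. \tag{3}$$

In particular, a point with no descent direction lies within $\epsilon\|z^\diamond\|$ of $(\lambda_jz_j^\diamond)_j$ for some $\lambda\in\{1,-1/\pi\}^{D_0}$. Statement (a) allows only two constant choices of $\lambda$.

**Proof Outline:** A net argument shows that inner products after one layer are close to an explicit kernel (Lemma Sup.1). A convex function close to such a kernel also has derivatives close to the kernel's (Lemma Sup.2). Using this once per layer gives the derivatives of $f$ (Lemma Sup.3). The tangential derivative then forces $z_j$ to be nearly parallel or antiparallel to $z_j^\diamond$, and the radial derivative fixes its length. The complete proof is in Section Sup.2. □

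**Corollary 2** (One latent position). *If $D_0=1$, then [8, Theorem 1] holds as printed, for every $\ell$, with $\rho=1/\pi$.*

Indeed, (2) and (3) then give (a) and (b). The logarithmic hypotheses imply ours when $C_0,C_1\ge2$. Otherwise the published probability bound is vacuous with $\kappa=3$ and $\gamma\le1$.

**Theorem 3** (Necessity of the correction). *Let $D_0\ge2$ and $0<\epsilon\le1/2$. Statement (b) fails for every choice of weights. Under the assumptions of Theorem 1, and with the probability stated there, (a) fails for every $\rho>0$. On the same event, there is a $z^\diamond$ for which (2) describes $2^{D_0}$ disjoint regions, each containing a local minimizer of $J$.*

No choice of constants rescues the printed statement. Fix $\ell$ and $D_0\ge2$, and let $C_0\to\infty$ with $C_1=C_0^2$ and $C_2=C_0^4$. The hypotheses of [8] eventually hold, and both probability bounds tend to one.

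**Theorem 4** (Partial measurements). *Fix $\epsilon>0$ and $r\in(0,1]$. Let $A$ be a fixed subsampling matrix that keeps at least a fraction $r$ of every patch. Then Theorem 1 holds with $c,\gamma$ depending on $(\epsilon,r)$, with probability at least $1-3e^{-\gamma C_0}-3D_1e^{-\gamma C_1}$, and with $r/16$ in place of $1/16$.*

The proof is in Section Sup.3. A bound on the overall sampling rate, as in [8, Theorem 4], is not enough: if patch $j$ is unobserved, then $J$ does not depend on $z_j$.

## 4 Counterexamples

This section proves Theorem 3 and locates the corresponding gaps in [8].

### 4.1 On the Origin

Take $y\ne0$, $z^\diamond=(y,0,\dots,0)$ and $v=(0,y,0,\dots,0)$. By (1),
$$J(\tau v)=J(0)+\tfrac12\tau^2\|H(y)\|^2\qquad(\tau\geq0).$$
Hence $D_vJ(0)=0$, and (b) fails. The proof of Lemma Sup.4 in [8] excludes this case by assuming that every block has unit norm.

### 4.2 On Local Minimizers

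Our Lemma Sup.4 shows that, on the event of Theorem 1, there are $x,y$ with $\langle x,y\rangle<0$ such that $x$ is a local minimizer of $f(\cdot,y)$. These vectors depend on the weights, which is allowed because (a) is asserted for all $z^\diamond$ simultaneously. Put
$$z^\diamond=(y,y,0,\dots,0),\qquad z=(y,x,0,\dots,0).$$
By (1), $z$ is a nonzero local minimizer of $J$. Its distances to $z^\diamond$ and to $-\rho z^\diamond$ both exceed $\|y\|$, and $\|y\|>\epsilon\|z^\diamond\|$. Thus (a) fails.

Since $\|x-y\|>\|y\|$, Theorem 1 places $x$ in $\mathcal B(-y/\pi,\epsilon\|y\|)$. For $z^\diamond=(y,\dots,y)$, the points of $\{x,y\}^{D_0}$ are therefore local minimizers, one in each region of (2). This proves Theorem 3. □

The corresponding gap is in Lemma Sup.8 of [8]. Its proof argues for a dichotomy in each block and then treats all blocks as falling on the same side.

## 5 Conclusion

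For a 2-layer convolutional ReLU generator, concentration of values and convexity suffice to locate every point without a descent direction. The description is position-wise, and none of its $2^{D_0}$ regions can be discarded. These results concern the landscape only. We make no claim that gradient descent converges to the true code.

---

# Supplementary Materials

## Sup.1 Notation

We multiply $U$ and $V$ by $\sqrt2$ throughout, which multiplies $J$ by $4$. Constants in $O(\cdot)$ are absolute, and $\hat x=x/\|x\|$. Derivatives of two-argument functions refer to the first argument. "Homogeneous" means positively homogeneous of degree one.

For $t=\cos\theta$ with $\theta\in[0,\pi]$, define
$$\varphi(t)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi},\qquad \psi=\varphi\circ\varphi .$$
Then $\varphi'(t)=1-\theta/\pi$. So $\varphi$ and $\psi$ are nondecreasing, $1$-Lipschitz and $[0,1]$-valued, and their derivatives are $\frac12$-Hölder on $[-1,1]$. Using $\varphi'\ge\frac12$ on $[0,1]$ and $\pi-\theta\ge\sin\theta$, we have
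$$\psi(-1)=\frac1\pi,\qquad\psi(1)=1,\qquad\psi'(t)\ge\frac{\sqrt{1-t^2}}{2\pi}. \tag{S1}$$

For $\chi\in\{\varphi,\psi\}$, let $K_\chi(x,y)=\|x\|\|y\|\chi(t)$ with $t=\langle\hat x,\hat y\rangle$, and let $K_\chi=0$ if either argument vanishes. For nonzero $x,y$,
$$\nabla K_\chi(x,y)=\|y\|\big[\chi(t)\,\hat x+\chi'(t)(\hat y-t\hat x)\big]. \tag{S2}$$
For a standard Gaussian vector $g$, polar coordinates give the formula of [1]:
$$2\,\mathbb E\,\sigma(\langle g,x\rangle)\sigma(\langle g,y\rangle)=\frac{2\|x\|\|y\|}{\pi}\int_{\theta-\pi/2}^{\pi/2}\cos\alpha\cos(\alpha-\theta)\,d\alpha=K_\varphi(x,y). \tag{S3}$$

The proof of Theorem 1 uses three textbook facts.

- An average of $n$ independent variables of subexponential norm $O(1)$ deviates from its mean by more than $\delta/2$, for $0<\delta<1$, with probability at most $2e^{-c_0\delta^2n}$. Here $c_0>0$ is absolute (Bernstein's inequality, [10, Section 2.8]).
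- For $0<\tau\le1$, the unit sphere of $\mathbb R^k$ has a $\tau$-net of size at most $(3/\tau)^k$ [10, Section 4.2].
- An $n\times k$ standard Gaussian matrix with $k\le n$ has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$ [4, Theorem II.13].

## Sup.2 Proof for Theorem 1

The first lemma contains all the concentration we need.

**Lemma Sup.1** (Values). *For $\delta\in(0,1)$ there are $c\ge1$ and $\gamma\in(0,1]$ with the following property. Let $W\in\mathbb R^{n\times k}$ have i.i.d. $\mathcal N(0,2/n)$ entries, with $n\ge ck$. Fix $a\in[-1,1]^n$ with average $\bar a$. With probability at least $1-3e^{-2\gamma n}$,*
$$\Big|\sum_i a_i\,\sigma(Wx)_i\,\sigma(Wy)_i-\bar aK_\varphi(x,y)\Big|\le\delta\|x\|\|y\|\quad\text{for all }x,y.$$

*Proof.* By homogeneity, take $x,y$ on the unit sphere, and let $E(x,y)$ be the expression inside the absolute value. It has mean zero by (S3). Each term $na_i\sigma(Wx)_i\sigma(Wy)_i$ is dominated in absolute value by a product of two $\mathcal N(0,2)$ variables, so Bernstein's inequality applies. Hence, except with probability
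$$2(240/\delta)^{2k}e^{-c_0\delta^2n}+e^{-n/2},$$
we have $|E|\le\delta/2$ on all pairs from a $\delta/80$-net, and also $\|W\|^2\le18$. This probability is at most $3e^{-2\gamma n}$ for suitable $c,\gamma$.

By Cauchy–Schwarz and (S3), $E$ is $(\|W\|^2+2)$-Lipschitz in each argument on the sphere. Thus $|E|\le\delta/2+2\cdot20\cdot\delta/80=\delta$ everywhere on it. □

Fix $\delta\le1/20$, sufficiently small in terms of $\epsilon$, and take $c,\gamma$ from the lemma. We may assume $\gamma C_1\ge1$, since otherwise the probability bound in Theorem 1 is negative. Apply the lemma to $U$ with each of the $2^\ell$ sign vectors that are constant on the row groups $U_s$, and to $V$ with $a\equiv1$. For all arguments, this gives
$$\sum_s\Big|\langle\sigma(U_sx),\sigma(U_sy)\rangle-\frac{K_\varphi(x,y)}\ell\Big|\le\delta\|x\|\|y\|, \tag{S4}$$
$$\big|\langle\sigma(Vu),\sigma(Vw)\rangle-K_\varphi(u,w)\big|\le\delta\|u\|\|w\|. \tag{S5}$$
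The failure probability is at most
$$3\cdot2^\ell e^{-2\gamma C_1\ell}+3e^{-2\gamma C_2\ell}\le3e^{-\gamma C_0}+3e^{-\gamma C_1}.$$
From now on we assume (S4) and (S5), and write $\eta=\delta^{1/3}$.

### Sup.2.1 Additional Lemmas

**Lemma Sup.2** (From values to derivatives). *Fix $y$, $p\in[0,1]$ and $\chi\in\{\varphi,\psi\}$. Let $F$ be convex and homogeneous, with $|F(x)-pK_\chi(x,y)|\le5\delta\|x\|\|y\|$ for all $x$. Then for all $x,v$,*
$$D_vF(x)=p\,D_vK_\chi(x,y)+O(\eta)\|v\|\|y\|.$$

*Proof.* At $x=0$, homogeneity reduces the claim to the hypothesis at $v$. The cases $v=0$ and $y=0$ are trivial. Otherwise, rescale so that $x,y,v$ are unit vectors, and put $\tau=\delta^{2/3}<1/2$. By convexity,
$$\frac{F(x)-F(x-\tau v)}\tau\le D_vF(x)\le\frac{F(x+\tau v)-F(x)}\tau .$$
Replacing $F$ by $pK_\chi(\cdot,y)$ changes each quotient by $O(\delta/\tau)$. By (S2), $\nabla K_\chi(\cdot,y)$ varies by $O(\sqrt\tau)$ on $\mathcal B(x,\tau)$. So both quotients equal $pD_vK_\chi(x,y)+O(\delta/\tau+\sqrt\tau)$, and $\delta/\tau=\sqrt\tau=\eta$. □

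Theorem 1 needs only $p=1$. We now apply the lemma to each layer.

**Lemma Sup.3** (Two layers). *For all $x,y,v$,*
$$\langle D_vH(x),H(y)\rangle=D_vK_\psi(x,y)+O(\eta)\|v\|\|y\|.$$

*Proof.* Fix $y$. Put $u_s=\sigma(U_sx)$ and $w_s=\sigma(U_sy)$, and define the homogeneous function
$$\Psi(x)=\sum_sK_\varphi(\sigma(U_sx),w_s).$$
We compare both sides of the claim with $D_v\Psi(x)$.

*Second layer.* The function $F_s(u)=\langle\sigma(Vu),\sigma(Vw_s)\rangle$ is a nonnegative combination of ReLUs, hence convex. By (S5), Lemma Sup.2 applies to it. For small $\tau>0$ we have $\sigma(U_s(x+\tau v))=u_s+\tau d_s$, where $\|d_s\|\le\|U_sv\|$. Therefore
$$\langle D_vH(x),H(y)\rangle=\sum_sD_{d_s}F_s(u_s)=D_v\Psi(x)+O(\eta)\sum_s\|d_s\|\|w_s\|.$$
The last sum is at most $\|Uv\|\|Uy\|\le4\|v\|\|y\|$, because (S4) gives $\|Uv\|^2=\|\sigma(Uv)\|^2+\|\sigma(-Uv)\|^2\le4\|v\|^2$ for every $v$.

*First layer.* By (S3), $K_\varphi(\cdot,w)$ is convex. By (S2), its gradient at $u\ne0$ is a nonnegative combination of $u$ and $w$, since $\varphi'\ge0$ and $\varphi(t)-t\varphi'(t)=(\sin\theta)/\pi\ge0$. For $w\ge0$ it is thus coordinatewise nondecreasing on the nonnegative orthant. The coordinates of $\sigma(U_sx)$ are nonnegative and convex in $x$, so $\Psi$ is convex.

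To estimate the values of $\Psi$, take $x,y$ of unit length. Put $q=K_\varphi(x,y)\in[0,1]$ and $m_s=\|u_s\|\|w_s\|$. Since $\varphi$ is $1$-Lipschitz, $|K_\varphi(u_s,w_s)-m_s\varphi(q)|\le|\langle u_s,w_s\rangle-m_sq|$. Consequently
$$\Big|K_\varphi(u_s,w_s)-\frac{\varphi(q)}\ell\Big|\le\Big|\langle u_s,w_s\rangle-\frac q\ell\Big|+2\Big|m_s-\frac1\ell\Big|. \tag{S6}$$
The number $m_s$ lies between $\|u_s\|^2$ and $\|w_s\|^2$. So (S4), applied to $(x,x)$ and $(y,y)$, gives $\sum_s|m_s-1/\ell|\le2\delta$. Summing (S6), and noting that $\varphi(q)=K_\psi(x,y)$, we get $|\Psi(x)-K_\psi(x,y)|\le5\delta$.

By homogeneity, Lemma Sup.2 applies to $\Psi$. It gives $D_v\Psi(x)=D_vK_\psi(x,y)+O(\eta)\|v\|\|y\|$. □

### Sup.2.2 Finishing the proof for Theorem 1

We have $D_vf(x,y)=\langle D_vH(x),H(x)-H(y)\rangle$. At $x=0$, Lemma Sup.3 and $\psi\ge1/\pi$ give
$$D_vf(0,y)=-K_\psi(v,y)+O(\eta)\|v\|\|y\|\le-\tfrac14\|v\|\|y\|. \tag{S7}$$
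Summing over positions and undoing the factor $4$ proves (3).

Now suppose that $J$ has no descent direction at $z$. Fix $j$ and put $(x,y)=(z_j,z_j^\diamond)$. By (1), $f(\cdot,y)$ has no descent direction at $x$. If $x=0$, then $y=0$ by (S7), and (2) holds at $j$.

Let $x\ne0$, and put $h=x-\nabla K_\psi(x,y)$. Since $\nabla K_\psi(x,x)=x$, two applications of Lemma Sup.3 give
$$D_vf(x,y)=\langle v,h\rangle+O(\eta)\|v\|(\|x\|+\|y\|).$$
As $-h$ is not a descent direction, $\|h\|=O(\eta)(\|x\|+\|y\|)$. This rules out $y=0$, where $h=x$. So we may rescale both vectors to make $\|y\|=1$. With $t=\langle\hat x,y\rangle$, formula (S2) splits $h$ into orthogonal parts:
$$h=\big(\|x\|-\psi(t)\big)\hat x-\psi'(t)(y-t\hat x).$$
In particular $\|h\|\ge\|x\|-1$, which for small $\eta$ forces $\|x\|\le2$. Both parts are therefore $O(\eta)$, and (S1) yields
$$\|x\|=\psi(t)+O(\eta),\qquad 1-t^2=O(\eta).$$
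For one choice of sign, then, $t=\pm1+O(\eta)$ and $\|\hat x\mp y\|^2=2(1\mp t)=O(\eta)$. Hence
$$x=\pm\psi(\pm1)\,y+O(\sqrt\eta).$$
For $\delta$ small enough, $x$ is within $\epsilon$ of $y$ or of $-y/\pi$. This proves (2). □

## Sup.3 Proof for Theorem 4

Each of the $D_1$ hidden positions produces $C_2\ell$ outputs. Apply Lemma Sup.1 to $V$ once for each hidden position, with $a$ the indicator of its observed outputs. Together with (S4), a union bound gives the stated probability.

Fix a patch, and let $H$ now denote its observed part. Let $p_s\in[0,1]$ be the observed fraction at its $s$-th hidden position, so that $p=\ell^{-1}\sum_sp_s\ge r$. The proof of Lemma Sup.3 changes in two places.

- The function $F_s$, summed over observed outputs only, is convex and lies within $\delta\|u\|\|w_s\|$ of $p_sK_\varphi(u,w_s)$.
- We take $\Psi(x)=\sum_sp_sK_\varphi(\sigma(U_sx),w_s)$, which is convex. Multiplying (S6) by $p_s\le1$ and summing shows that it lies within $5\delta\|x\|\|y\|$ of $pK_\psi(x,y)$.

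The same two uses of Lemma Sup.2 give
$$p^{-1}\langle D_vH(x),H(y)\rangle=D_vK_\psi(x,y)+O(\eta/r)\|v\|\|y\|.$$
Section Sup.2.2 now applies to $f/p$ with $\eta/r$ in place of $\eta$, once $\delta$ is small in terms of $\epsilon$ and $r$. □

## Sup.4 The Local Minimizer in Theorem 3

This section is needed only for the counterexample. The idea is to fix a point where the network is linear, and then solve for a ground truth that makes it stationary.

**Lemma Sup.4.** *Assume (S4) and (S5), with $\delta$ below an absolute constant. There are $x,y$ with $\langle x,y\rangle<0$ such that $x$ is a local minimizer of $f(\cdot,y)$.*

*Proof.* Finitely many polyhedral cones cover $\mathbb R^{C_0}$, with $H$ linear on each. Choose a unit vector $x$ near which $H$ agrees with a matrix $M$. The map $R(y)=M^{\mathsf T}H(y)$ is continuous and homogeneous, and Lemma Sup.3 gives
$$R(y)=\nabla K_\psi(x,y)+O(\eta)\|y\|. \tag{S8}$$
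By (S1) and (S2), $\langle x,R(y)\rangle>0$ for every $y\ne0$. Also, the vector $e=R(x)/\langle x,R(x)\rangle$ satisfies $e=x+O(\eta)$.

On the closed unit ball of $x^\perp$, define the continuous map
$$T(w)=R(w-x)-\langle x,R(w-x)\rangle\,e\ \in x^\perp .$$
When $\|w\|=1$, (S2) and (S8) give
$$\langle T(w),w\rangle=\psi'(-1/\sqrt2)+O(\eta)>0 .$$
It follows that $T$ has a zero, by a standard consequence of Brouwer's theorem [6, Section 9.1]. Indeed, otherwise $-T/\|T\|$ would have a fixed point $w$, which would be a unit vector with $\langle T(w),w\rangle<0$.

At a zero $w$ we have $R(w-x)=\lambda R(x)$ with $\lambda>0$. Set $y=(w-x)/\lambda$. Then $\langle x,y\rangle=-1/\lambda<0$ and $R(y)=R(x)$. Near $x$, the function $f(\cdot,y)$ is the convex quadratic $x'\mapsto\frac12\|Mx'-H(y)\|^2$. Its gradient at $x$ is $R(x)-R(y)=0$, so $x$ is a local minimizer. □
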